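# Time minimization transportation with non-idle phases: a determinant algorithm and tight exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $p$-phase time minimization transportation problem with non-idle phases, the $N=mn$ links are divided among $p$ phases, each phase must ship at least one unit, and the sum of the phase times is minimized. The witness algorithm of Kamalahasan, Paladugu and Khurana solves $O(N^{p-1}\log N)$ flow problems, so its bound remains $N^{p+o(1)}$ even with the fastest flow algorithms. We replace these problems by determinants whose order shrinks as the search narrows. For bounded availabilities or bounded requirements, the resulting randomized exact algorithm takes $O(N^{p-1})$ time for every fixed $p\ge4$. For three phases and $n\times n$ links it takes $O(n^{4.26})$ time, against the original $O(n^7\log n)$. It also lists all non-dominated vectors of phase times, of which there can be $\Omega(N^{p-1})$. For arbitrary quantities we give a strongly polynomial algorithm whose number of flow computations depends only on the numbers of distinct times. Unless CNF satisfiability with unbounded clause width can be decided exponentially faster than by exhaustive search, the exponent $p-1$ is optimal for unit requirements and the exponent $p$ is necessary for general requirements. With $p$ as a parameter, the problem is W[P]-complete.

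## 1. Introduction

The time minimization transportation problem [2, 3] asks for a shipping plan whose slowest used link is as fast as possible. In its hierarchical versions, groups of links operate consecutively and their durations are added. Two groups were treated by Sonia and Puri [4] and three by Jain, Dahiya and Verma [5]. Richey and Punnen [6] considered the same objective for matchings.

Kamalahasan, Paladugu and Khurana [1] added the condition that no phase is idle. Their main result (Theorems 1–3 of [1]) solves the three-phase problem with $m$ origins and $n$ terminals in $O((mn)^3(m+n)\log(mn))$ time. It enumerates a *witness* link in each of two phases and solves flow problems for every pair. For $p$ phases and $N=mn$ links, the method uses $O(N^{p-1}\log N)$ flow computations (Proposition 4 of [1]). Faster flow algorithms [7, 8, 9] lower the resulting bound to $N^{p+o(1)}$ for polynomially bounded quantities. They cannot lower it further, because each network has size of order $N$.

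This paper shows when the remaining factor $N$ can be removed. Our method starts from a test for non-idleness that needs no witnesses: a signed sum of $2^p$ determinants must not vanish. The test is monotone in the phase thresholds, so only boxes of thresholds that meet the boundary of the feasible region need to be examined. Inside a box of side $s$, at most $ps$ links change. If every link can carry only a bounded quantity, each determinant can therefore be replaced on that box by one of order $O(s)$. Halving the boxes repeatedly leads to determinants of constant order.

Let $Q$ be the total requirement and $U$ the largest quantity that one link can carry. Let $\omega$ be a matrix multiplication exponent as specified in Section 2.1; any $\omega\in(9/4,3)$ is allowed. We prove the following results.

1. *Faster exact algorithm* (the main result). An optimal solution and all non-dominated vectors of phase times can be found with high probability in time
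$$O(N^2U^2Q^{\omega-2})\quad(p=3),\qquad O(N^{p-1}U^{\omega})\quad(p\ge4)$$
(Theorems 1 and 2). The transportation times are arbitrary.
2. *Arbitrary quantities.* Witness enumeration can be avoided for every $U$. If the three phases have $\gamma_1,\gamma_2,\gamma_3$ distinct times, then $\gamma_1(\gamma_2+\gamma_3)$ tests determine the optimum, each in strongly polynomial time $O((m+n)^\omega)$ (Theorem 3).
3. *Optimal exponents.* There can be $\Omega(N^{p-1})$ non-dominated vectors when $U=1$ (Proposition 1). Under a hypothesis on CNF satisfiability, even the optimal value cannot be computed in time $O(N^{p-1+\beta-\varepsilon})$ when $U\le N^\beta$ and $0\le\beta\le1$ (Theorem 4). Thus our exponent is optimal for $p\ge4$ and bounded $U$, and a polynomial dependence on $U$ is unavoidable.
4. *Number of phases.* The problem is W[P]-complete with parameter $p$ (Theorem 5).

**Table 1.** Time bounds for $m=n$ and bounded $U$.

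| Method | $p=3$ | $p\ge4$ |
|---|---|---|
| Witness algorithm [1] | $O(n^7\log n)$ | $O(n^{2p+1}\log n)$ |
| [1] with the flow algorithm of [7] | $O(n^{4+\omega})$ | $O(n^{2p-2+\omega})$ |
| [1] with the flow algorithms of [8, 9] | $n^{6+o(1)}$ | $n^{2p+o(1)}$ |
| Theorem 2 | $O(n^{2+\omega})$ | $O(n^{2p-2})$ |

Apart from [1], the nearest work is that of Friemel, Hoitz, Keldenich and Schmidt [10] on sums of bottlenecks in bipartite matchings. They give a parameterized approximation scheme and prove W[SAT]-hardness and membership in W[P]. Their reduction carries over to the present model, so it already gives evidence against the fixed-parameter algorithm asked about in [1]. It spends two thresholds on each choice. Ours spends one, with a single compensating phase for all choices, and this gives the exact exponent. The algebraic tools have precedents in [11–16], which are described in Section 6.1.

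Section 2 fixes the notation and Section 3 develops the algorithm. Section 4 contains its analysis and the lower bounds. Section 5 gives a small example, and Sections 6 and 7 discuss the results and their limits.

## 2. Problem formulation

### 2.1. Data and notation

Write $[p]=\{1,\dots,p\}$. Origin $i\in[m]$ has availability $a_i$ and terminal $j\in[n]$ has requirement $b_j$. These *margins* are positive integers with $\sum_i a_i=\sum_j b_j=Q$. Each of the $N=mn$ links $e=(i,j)$ has a time $t_e>0$ and belongs to exactly one of the non-empty phases $P_1,\dots,P_p$. The number of distinct times in $P_k$ is $\gamma_k$. Put
$$U=\max_{i,j}\min\{a_i,b_j\}=\min\{\max_i a_i,\ \max_j b_j\}.$$
Then
$$\max\{m,n,U\}\le Q\le\max\{m,n\}\,U\le NU. \tag{1}$$

Unless stated otherwise, $p\ge3$ is fixed and hidden constants may depend on it. Additions and comparisons of input numbers have unit cost, as does arithmetic on words of $O(\log(NQ))$ bits.

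We fix $\omega\in(2,3)$ such that, for some $\omega'\in(2,\omega)$, matrices of order $d$ can be multiplied in $O(d^{\omega'})$ operations over all sufficiently large prime fields. The classical bound [17] allows $\omega=2.38$. The recent bound of $9/4$ [18] allows every $\omega>9/4$, since it holds with rational coefficients [19] and hence modulo large primes. Fast Gaussian elimination [20] computes determinants within the same bound. It also finds invertible row and column transformations that bring a matrix to the form $\operatorname{diag}(I,0)$.

### 2.2. The model

Let $\hat S$ be the set of non-negative integer matrices $X$ with row sums $a$ and column sums $b$. A solution is *non-idle* if its support meets every $P_k$, and $\hat S_{\mathrm{NI}}$ is the set of such solutions. For $X\in\hat S_{\mathrm{NI}}$ let
$$T_k(X)=\max\{t_e:e\in P_k,\ x_e>0\}.$$
The problem is to find
$$\mathrm{OPT}_{\mathrm{NI}}=\min_{X\in\hat S_{\mathrm{NI}}}\ \sum_{k=1}^pT_k(X),$$
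which is $+\infty$ if $\hat S_{\mathrm{NI}}=\emptyset$. The componentwise minimal vectors $(T_1(X),\dots,T_p(X))$ are called *non-dominated*.

A link set is *sufficient* if it contains the support of a non-idle solution. For a vector $\theta$ of time thresholds, put
$$L[\theta]=\bigcup_k\{e\in P_k:t_e\le\theta_k\}.$$
Then $\mathrm{OPT}_{\mathrm{NI}}$ is the least value of $\sum_k\theta_k$ for which $L[\theta]$ is sufficient.

## 3. The determinant algorithm

### 3.1. A test without witnesses

Take a $Q\times Q$ matrix of distinct indeterminates. Assign $a_i$ of its rows to origin $i$ and $b_j$ of its columns to terminal $j$. For $e=(i,j)$, let $A_e$ agree with this matrix on the corresponding $a_i\times b_j$ block and vanish elsewhere. Write $A(L)=\sum_{e\in L}A_e$.

**Definition 1.** For a link set $L$ and subsets $R_1,\dots,R_p\subseteq L$, let
$$\Delta(L;R_1,\dots,R_p)=\sum_{J\subseteq[p]}(-1)^{|J|}\det A\Big(L\setminus\bigcup_{k\in J}R_k\Big).$$

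**Lemma 1.** *Over any field, this polynomial is non-zero if and only if some $X\in\hat S$ has its support in $L$ and uses a link of every $R_k$.*

*Proof.* A permutation $\pi$ of $[Q]$ defines a solution $X^\pi\in\hat S$, where $x^\pi_{ij}$ counts the rows of origin $i$ that $\pi$ sends to columns of terminal $j$. Every element of $\hat S$ arises in this way, and different permutations give different monomials.

If the support of $X^\pi$ is not contained in $L$, its monomial occurs in none of the determinants. Otherwise let $J_\pi$ be the set of indices $k$ for which the support misses $R_k$. The monomial occurs, always with the sign of $\pi$, exactly in the determinants with $J\subseteq J_\pi$. The sum $\sum_{J\subseteq J_\pi}(-1)^{|J|}$ is $1$ if $J_\pi=\emptyset$ and $0$ otherwise. ∎

In particular, $L$ is sufficient exactly when $\Delta(L;L\cap P_1,\dots,L\cap P_p)\ne0$. We test this by substituting independent uniform elements of a prime field $\mathbb F_q$. By the Schwartz–Zippel lemma [21], a non-zero polynomial of degree $Q$ then vanishes with probability at most $Q/q$.

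### 3.2. Critical boxes

List $P_k$ as $e_{k,1},e_{k,2},\dots$ by non-decreasing time. Let $\Lambda$ be the least power of two with $\Lambda\ge N$. For $r\in\{0,\dots,\Lambda\}^p$ put
$$L(r)=\{e_{k,h}:k\in[p],\ h\le\min\{r_k,|P_k|\}\},$$
and call $r$ sufficient if $L(r)$ is. Increasing a coordinate preserves sufficiency. For $h\ge1$, let $t_k(h)$ be the time of $e_{k,\min\{h,|P_k|\}}$.

Let $s\le\Lambda$ be a power of two, let $\ell\in\{0,s,\dots,\Lambda-s\}^p$, and write $\mathbf 1=(1,\dots,1)$. The *box* $(\ell,s)$ consists of the integer vectors $r$ with $\ell\le r\le\ell+s\mathbf 1$. If $s>1$, it contains $2^p$ boxes of side $s/2$, its *children*. A box is *critical* if $\ell+s\mathbf 1$ is sufficient and $\ell$ is not.

**Lemma 2.** *At most $p(\Lambda/s)^{p-1}$ boxes of side $s$ are critical. For every minimal sufficient vector $r$, there is a nested sequence of critical boxes of sides $\Lambda,\Lambda/2,\dots,1$ whose last member has upper corner $r$.*

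*Proof.* Group the boxes of side $s$ into diagonals, on which the lower corners differ by multiples of $s\mathbf 1$. Every box after a critical box on a diagonal has a sufficient lower corner. Hence each diagonal contains at most one critical box. The lower corner of the first box of a diagonal has a zero coordinate, so there are at most $p(\Lambda/s)^{p-1}$ diagonals.

A sufficient vector $r$ has positive coordinates. For each $s$ there is therefore a unique box with $\ell_k<r_k\le\ell_k+s$ for all $k$. These boxes are nested and their upper corners are sufficient. If $r$ is minimal, their lower corners are not. ∎

### 3.3. Shrinking the determinants

Fix one substitution for all the indeterminates, and define
$$f_J(r)=\det A\Big(L(r)\setminus\bigcup_{k\in J}P_k\Big),\qquad \delta(r)=\sum_{J\subseteq[p]}(-1)^{|J|}f_J(r).$$

**Definition 2.** A *model of order $d$* for $f_J$ on the box $(\ell,s)$ consists of a scalar $c$, a $d\times d$ matrix $A$, and matrices $B_{k,h}\in\mathbb F_q^{d\times U}$ and $C_{k,h}\in\mathbb F_q^{U\times d}$ for $k\in[p]$ and $\ell_k<h\le\ell_k+s$, such that every $r$ in the box satisfies
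$$f_J(r)=c\,\det\Big(A+\sum_{k=1}^p\ \sum_{\ell_k<h\le r_k}B_{k,h}C_{k,h}\Big). \tag{2}$$

The root box $(0,\Lambda)$ has an explicit model of order $Q$, with $c=1$ and $A=0$. Indeed, $A_{e_{k,h}}$ has at most $U$ non-zero rows or at most $U$ non-zero columns. It is therefore a product $B_{k,h}C_{k,h}$ in which one factor holds those rows or columns and the other is a $0/1$ matrix. If $k\in J$ or $h>|P_k|$, we take both factors to be zero.

The next lemma reduces the order of a model. It makes no assumption of non-singularity, since the matrix at a corner of a box may well be singular.

**Lemma 3.** *Let $A\in\mathbb F_q^{d\times d}$, $B\in\mathbb F_q^{d\times\rho}$ and $C\in\mathbb F_q^{\rho\times d}$, where $d>2\rho\ge2$. In $O(d^\omega)$ operations one can find a scalar $c'$ and matrices $A',B',C'$, with $A'$ of order at most $2\rho$, such that*
$$\det(A+BZC)=c'\det(A'+B'ZC')\qquad\text{for all }Z\in\mathbb F_q^{\rho\times\rho}.$$

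*Proof.* Find invertible $G_1,G_2$ such that $G_1B$ vanishes outside its first $\rho$ rows and $CG_2$ vanishes outside its first $\rho$ columns. Operations among the last $d-\rho$ rows, or among the last $d-\rho$ columns, preserve these properties. We use them to bring the trailing block of $G_1AG_2$ to the form $\operatorname{diag}(0,I)$, with a zero block of some order $\kappa\ge0$. Then
$$G_1(A+BZC)G_2=\begin{pmatrix}A_{11}+B_1ZC_1&A_{12}&A_{13}\\ A_{21}&0&0\\ A_{31}&0&I\end{pmatrix},$$
where $A_{21}$ has size $\kappa\times\rho$.

If $\kappa>\rho$, the rows of $A_{21}$ are dependent and the determinant vanishes for every $Z$. We then take $c'=0$ and zero matrices, with $A'$ of order one. Otherwise, eliminating the identity block proves the claim with
$$A'=\begin{pmatrix}A_{11}-A_{13}A_{31}&A_{12}\\ A_{21}&0\end{pmatrix},\quad B'=\begin{pmatrix}B_1\\0\end{pmatrix},\quad C'=\begin{pmatrix}C_1&0\end{pmatrix},\quad c'=\frac1{\det G_1\det G_2}.$$
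The order of $A'$ is $\rho+\kappa\le2\rho$. The construction uses a constant number of eliminations and products. ∎

Put $d_s=\min\{Q,2psU\}$. By (1), the root model has order $d_\Lambda$.

**Lemma 4.** *Suppose a model of order at most $d_s$ is given on a box of side $s$. Then $O(sU\,d_s^{\omega-1})$ operations suffice to evaluate $f_J$ at the lower and upper corners and, if $s>1$, to construct models of order at most $d_{s/2}$ on all the children.*

*Proof.* Any sum of terms $B_{k,h}C_{k,h}$ of the model is one rectangular matrix product with inner dimension at most $psU$. Splitting it into square products costs $O(sU\,d_s^{\omega-1})$ operations. A determinant costs $O(d_s^\omega)$, which is within the same bound. This gives the corner values.

For a child with lower corner $\ell'$, add to $A$ the terms with $\ell_k<h\le\ell'_k$, and discard those with $h>\ell'_k+s/2$. The result is a model on the child. Concatenate its matrices $B_{k,h}$ into $B$ and stack its matrices $C_{k,h}$ into $C$. The double sum in (2) becomes $BZ(r)C$, where $Z(r)$ is a diagonal $0/1$ matrix of order $\rho=psU/2$.

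If the order of the model exceeds $2\rho$, apply Lemma 3, multiply $c$ by $c'$, and split $B'$ and $C'$ into blocks as before. In either case the final order is at most $\min\{Q,2\rho\}=d_{s/2}$. ∎

### 3.4. The algorithm

Choose a sufficiently large prime $q\ge2NQ(\Lambda+1)^p$ with $O(\log(NQ))$ bits. Random trials find one in expected polylogarithmic time, which we disregard.

**Algorithm 1.**

1. Sort the phases and substitute random elements of $\mathbb F_q$ for the indeterminates.
2. Let $\mathcal B$ contain the root box, with a model for every $J\subseteq[p]$.
3. For $s=\Lambda,\Lambda/2,\dots,1$:
   - (a) Keep in $\mathcal B$ only the boxes with $\delta(\ell)=0$ and $\delta(\ell+s\mathbf 1)\ne0$. If more than $p(\Lambda/s)^{p-1}$ remain, stop and report failure.
   - (b) If $s>1$, replace every box by its children and construct their models by Lemma 4.
4. If $\mathcal B$ is empty, report $\hat S_{\mathrm{NI}}=\emptyset$ and stop. Otherwise choose, among the upper corners of its boxes, a vector $r$ minimizing $\sum_k t_k(r_k)$.
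5. Set $R_k=L(r)\cap P_k$ for all $k$. While some $R_k$ has more than one element, split it into two nearly equal parts. Evaluate $\Delta(L(r);R_1,\dots,R_p)$ at fresh random values, with the first part in place of $R_k$. Keep the first part if the value is non-zero, and the second part otherwise.
6. Reserve one unit on the remaining link of each $R_k$. Complete the solution on $L(r)$ by a maximum flow and return it. Report failure if this is impossible.

Witnesses appear only in Steps 5 and 6, after the optimal thresholds are known.

## 4. Theoretical analysis

### 4.1. Correctness

**Theorem 1 (Correctness).** *With probability at least $1-1/N$, Algorithm 1 returns an optimal non-idle solution or correctly reports that none exists. In the same event, the upper corners in Step 4 are all sufficient and include every minimal sufficient vector.*

*Proof.* Step 3 evaluates polynomials from a fixed family with one member for each of the $(\Lambda+1)^p$ grid points. Step 5 makes at most $p\lceil\log_2N\rceil\le(\Lambda+1)^p$ further tests, each with fresh values. The probability that a non-zero polynomial among all these evaluates to zero is at most $2(\Lambda+1)^pQ/q\le1/N$. Assume that this does not happen.

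By Lemma 1, $\delta(r)\ne0$ exactly when $r$ is sufficient. Step 3(a) therefore keeps exactly the critical boxes in $\mathcal B$. By Lemma 2 it never reports failure, and every minimal sufficient vector reaches Step 4. In particular, $\mathcal B$ ends empty exactly when $\hat S_{\mathrm{NI}}=\emptyset$.

Every sufficient $r$ satisfies $\sum_kt_k(r_k)\ge\mathrm{OPT}_{\mathrm{NI}}$. Conversely, let $X^*$ be optimal, and let $r_k^*$ be the largest index of a Phase-$k$ link that it uses. Then $r^*$ is sufficient, and any minimal sufficient $r\le r^*$ satisfies $\sum_kt_k(r_k)\le\mathrm{OPT}_{\mathrm{NI}}$. So Step 4 finds the optimal value.

By Lemma 1, Step 5 preserves the existence of a solution on $L(r)$ that meets every $R_k$. When all the $R_k$ are singletons, this shows that the completion in Step 6 exists. The returned solution is non-idle and has $T_k\le t_k(r_k)$ for all $k$, so it is optimal. ∎

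### 4.2. Complexity

**Theorem 2 (Complexity).** *Algorithm 1 runs in time*
$$O(N^2U^2Q^{\omega-2})\quad\text{if }p=3,\qquad O(N^{p-1}U^\omega)\quad\text{if }p\ge4.$$
*All non-dominated vectors can be listed within the same bound and with the same success probability. For $p=3$ and $m=n$, the time is $O(n^{2+\omega}U^\omega)$.*

*Proof.* The check in Step 3(a) ensures that $O((N/s)^{p-1})$ boxes of side $s$ are created. Each has $2^p$ models. By Lemma 4, Steps 2 and 3 cost
$$O\Big(\sum_s (N/s)^{p-1}\,sU\,\min\{Q,sU\}^{\omega-1}\Big), \tag{3}$$
where $s$ ranges over the powers of two up to $\Lambda$.

If $p\ge4$, each term is at most $N^{p-1}U^\omega s^{\omega-p+1}$. The exponent of $s$ is negative, so the sum is $O(N^{p-1}U^\omega)$.

If $p=3$, the terms are $N^2U^\omega s^{\omega-2}$ for $s\le Q/U$ and $N^2UQ^{\omega-1}/s$ for $s>Q/U$. The first sequence increases geometrically and the second decreases geometrically. Both sums are $O(N^2U^2Q^{\omega-2})$.

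Step 1 costs $O(N\log N+Q^2)$ and Step 4 costs $O(N^{p-1})$. Since $N\le Q^2$, Step 5 costs $O(Q^{\omega'}\log Q)=O(Q^\omega)$. Step 6 costs $O(NQ)$ with augmenting paths. By (1), all of these are within the stated bounds. For $m=n$ we have $Q\le nU$, which gives the last assertion.

To list the non-dominated vectors, let $\mu(r_1,\dots,r_{p-1})$ be the least $r_p$ that makes $r$ sufficient, or $+\infty$ if there is none. By Theorem 1, it is the minimum of $r'_p$ over the corners $r'$ in Step 4 with $r'_k\le r_k$ for all $k<p$. Prefix minima give the whole table in $O(N^{p-1})$ time. Sufficiency can then be looked up in constant time.

For each choice of time values $\theta_1,\dots,\theta_{p-1}$, the table gives the least feasible $\theta_p$, if any. The resulting vector is non-dominated exactly when no one of its first $p-1$ coordinates can be lowered to the preceding time value without losing sufficiency. This takes at most $p-1$ further lookups. ∎

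For three phases and $m=n$, Theorem 2 gives a polynomial improvement on $n^{6+o(1)}$ whenever $U\le n^{7/9-\varepsilon}$. For $p\ge4$ it gives a polynomial improvement on $N^{p+o(1)}$ whenever $U\le N^{4/9-\varepsilon}$.

### 4.3. Arbitrary margins

For a given link set, one flow computation reduces the test of Lemma 1 to matrices of order $O(m+n)$, however large the margins are.

**Lemma 5.** *Let $X^0\in\hat S$ be supported on $L$. Define $Y$ by $y_e=\max\{x^0_e-p-1,0\}$, and let $a',b'$ be the margins of $X^0-Y$. Then $L$ is sufficient for $a,b$ if and only if it is sufficient for $a',b'$.*

*Proof.* Adding $Y$ to a non-idle solution for $a',b'$ gives one for $a,b$.

Conversely, let $X\in\hat S_{\mathrm{NI}}$ be supported on $L$. The integer matrix $X-X^0$ has zero margins. By flow decomposition, it is a sum of $\{0,\pm1\}$ matrices with zero margins, each supported on a cycle and agreeing there in sign with $X-X^0$.

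For each $k$ choose $w_k\in P_k$ with $x_{w_k}>0$. If $x^0_{w_k}=0$, mark one summand that is positive at $w_k$. Let $X'$ be $X^0$ plus the at most $p$ marked summands. Each entry of $X'$ lies between the corresponding entries of $X^0$ and $X$. Hence $X'\in\hat S$ is supported on $L$ and uses every $w_k$.

Wherever $y_e>0$, we have $x'_e-y_e\ge x^0_e-p-y_e=1$. Thus $X'-Y$ is non-negative and has the same support as $X'$. It is a non-idle solution for $a',b'$. ∎

**Theorem 3.** *For any labelling of the phases, put*
$$\Gamma=\gamma_1\cdots\gamma_{p-2}\,\min\big\{\gamma_{p-1}+\gamma_p,\ \gamma_{p-1}(1+\lceil\log_2\gamma_p\rceil)\big\}.$$
*For arbitrary margins, the problem can be solved with probability at least $1-1/N$ in strongly polynomial time $O(\Gamma(m+n)^\omega)$. At most $\Gamma$ maximum flows are needed for the optimal value, and one more for a solution.*

*Proof.* To test whether $L[\theta]$ is sufficient, first compute an integral solution $X^0$ on it, and reject if there is none. This is a maximum bipartite $b$-matching problem. Corollary 1.2 of [7] solves it in strongly polynomial time $(m+n)^{\omega'+o(1)}$. Cancel cycles until the support is a forest, which takes $O(N\log N)$ time with dynamic trees [22].

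Now $X^0$ has fewer than $m+n$ positive entries. The margins in Lemma 5 are therefore positive and have total at most $Q'=(p+1)(m+n)$. Lemma 1 decides the reduced instance in $O((m+n)^\omega)$ operations. We use fresh random values for each test and choose the prime as in Section 3.4, with $Q'$ in place of $Q$. Field elements then have $O(\log N)$ bits.

Enumerate the time values $\theta_1,\dots,\theta_{p-2}$. For each choice, the last two coordinates can be searched in either of two ways.

- Enumerate $\theta_{p-1}$ and find the least feasible $\theta_p$ by binary search. This takes at most $\gamma_{p-1}(1+\lceil\log_2\gamma_p\rceil)$ tests.
- Start with the smallest $\theta_{p-1}$ and the largest $\theta_p$. Lower $\theta_p$ after a success and raise $\theta_{p-1}$ after a failure. By monotonicity this visits every minimal feasible pair, in at most $\gamma_{p-1}+\gamma_p$ tests.

Finally, apply Steps 5 and 6 to the reduced instance of the best threshold vector, using [7] for the flow, and add $Y$. Since $\Gamma\le N^{p-1}$, the error estimate of Theorem 1 applies. ∎

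The number $\Gamma$ never exceeds the probe bound $\prod_{k<p}|P_k|\,(1+\lceil\log_2\gamma_p\rceil)$ of [1]. If the times are integers from a fixed range, $\Gamma$ is constant and the whole problem takes $O((m+n)^\omega)$ time.

### 4.4. Lower bounds

For listing the non-dominated vectors, Theorem 2 is unconditionally optimal in terms of $N$ when $p\ge4$ and $U$ is bounded.

**Proposition 1.** *There are instances with $U=1$ and $\Omega(N^{p-1})$ non-dominated vectors.*

*Proof.* Let $H\ge p$. Take two origins with availabilities $H$ and $(p-1)H$, and a terminal of requirement one for each $(k,h)\in[p]\times[H]$. Both links of terminal $(k,h)$ lie in $P_k$. The link from the first origin has time $h$ and the other has time $1$.

Every solution is non-idle. For $\theta\in[H]^p$, the first origin can reach $\sum_k\theta_k$ terminals, so $L[\theta]$ is sufficient exactly when this sum is at least $H$. The non-dominated vectors are the $\binom{H-1}{p-1}$ positive integer vectors with sum $H$, and $N=2pH$. ∎

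For the optimal value alone we use the following assumption.

**Hypothesis 1.** For no $\varepsilon>0$ does a bounded-error algorithm decide the satisfiability of every CNF formula $\Phi$ with $\nu$ variables in time $2^{(1-\varepsilon)\nu}|\Phi|^{O(1)}$.

Clause width is unrestricted here. The subexponential algorithms reported in 2026 concern fixed width and are not known to refute this assumption; see [23].

The reduction passes through an intermediate problem. A *selection circuit* consists of:

- $M\ge2$ Boolean variables with depths in $\{0,\dots,D\}$. Those of depth zero are *inputs*, and there is at least one. Every other variable is a *gate*, defined as an OR of literals of distinct variables of smaller depth.
- A partition of the inputs into $p-1$ groups, with a list of $H$ assignments for each group.
- $V\ge1$ *output clauses*, each an OR of literals of distinct variables.

An empty OR is false. The circuit is *solvable* if one assignment can be selected from each list so that at least one output clause is false.

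**Lemma 6.** *Let $p\ge3$, not necessarily fixed, and put $K=(p-1)H+1$. From a selection circuit one can construct an instance in which $\mathrm{OPT}_{\mathrm{NI}}\le K$ if and only if the circuit is solvable. Its times lie in $[K+1]$, and*
$$m=2M+p+1,\qquad H\le n=O(p^2M^2(H+V)),\qquad \max_j b_j\le4MV(3M^2)^{D+1}.$$
*The construction takes time $(H+V)\operatorname{poly}(p,M,D,\log(HV))$.*

*Proof.* Extend each list to length $K$ by repeating its last entry. Put $W_d=V(3M^2)^{D+1-d}$ for $0\le d\le D+1$, and let $W(z)=W_d$ for a variable $z$ of depth $d$.

The *patterns* of $\lambda_1\vee\dots\vee\lambda_f$ are the $f$ sets $\{\bar\lambda_1,\dots,\bar\lambda_{i-1},\lambda_i\}$. Under a truth assignment, exactly one pattern consists of true literals if the OR is true, and none does otherwise.

*Construction.* There is one origin for every literal. An input literal has availability $(3K+1)W_0$, and each literal of a gate $g$ has availability $W(g)$. There is also a reserve origin $o$, whose availability is fixed below. We create four kinds of terminals, all of them joined to $o$.

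1. For every input literal $\lambda$, every $k\in[p]$ and every $h\in[K]$, a *selector* $(\lambda,k,h)$ is joined to $\lambda$ by a Phase-$k$ link of time $h$. Define
$$\varphi_{\lambda,k}(h)=(3h+2\chi)W_0,$$
where $\chi=1$ if $\lambda$ belongs to group $k$ and is true in the $h$-th assignment of that group, and $\chi=0$ otherwise. Put $\varphi_{\lambda,k}(0)=0$. The selector has requirement $\varphi_{\lambda,k}(h)-\varphi_{\lambda,k}(h-1)\in\{W_0,3W_0,5W_0\}$.
2. A gate $g=\lambda_1\vee\dots\vee\lambda_f$ has $f+1$ terminals of requirement $2W(g)$. For each pattern, one of them is joined to $g$ and to the literals of the pattern. The last is joined to $\bar g,\bar\lambda_1,\dots,\bar\lambda_f$.
3. Each pattern of each output clause has a terminal of requirement one, joined to its literals.
4. A balancing terminal is joined to all the literals. Its requirement is fixed below.

All these links have phase $1$ and time $1$, except the links between selectors and their literals. We also add $p$ separate origin–terminal pairs with unit margins, the $k$-th pair being joined in phase $k$ with time $1$. Every remaining link has phase $1$ and time $K+1$. The separate pairs make every solution that avoids time $K+1$ non-idle, and we ignore them from now on.

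*Thresholds.* By monotonicity, $\mathrm{OPT}_{\mathrm{NI}}\le K$ exactly when $L[\theta]$ is sufficient for some positive integer vector $\theta$ with $\sum_k\theta_k=K$. Fix such a vector. It selects entry $\theta_k$ from list $k$ for each $k<p$. Every selection from the original lists arises in this way, by the choice of $K$. Let $S^*$ be the set of all literals, including gate literals, that are true under this selection.

Call a selector $(\lambda,k,h)$ *open* if $h\le\theta_k$, and *closed* otherwise. The open selectors of $\lambda$ have total requirement
$$\sum_k\varphi_{\lambda,k}(\theta_k)=\begin{cases}(3K+2)W_0,&\lambda\in S^*,\\ 3KW_0,&\lambda\notin S^*.\end{cases} \tag{4}$$
Each input has exactly one true literal. Hence the total requirement $\Sigma$ of the closed selectors does not depend on $\theta$. We give $o$ the availability
$$\Sigma+\sum_zW(z)+V-1.$$

*Excess of a set.* For a set $S$ of literals, consider the terminals of kinds 1–3 whose links in $L[\theta]$ all come from $S\cup\{o\}$. Let $E(S)$ be the availability of $S\cup\{o\}$ minus the requirement of these terminals. Closed selectors are always counted, and they cancel $\Sigma$. Therefore
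$$E(S)=V-1-\operatorname{out}(S)+\sum_z\eta_z(S), \tag{5}$$
where $\operatorname{out}(S)\le VM$ counts the terminals of kind 3 whose literals lie in $S$, and the terms $\eta_z$ are as follows.

Let $z^*$ be the true literal of $z$, and let $[\cdot]$ denote the indicator of a condition. For an input, (4) gives
$$\eta_z(S)=W(z)\big(1-[z^*\in S]+[\overline{z^*}\in S]\big). \tag{6}$$
For a gate,
$$\eta_g(S)=W(g)\big(1+|S\cap\{g,\bar g\}|-2n_g(S)\big),$$
where $n_g(S)\le M$ counts the terminals of $g$ whose literals lie in $S$. In all cases $\eta_z(S)\ge-2MW(z)$.

Call $z$ *wrong* if $S\cap\{z,\bar z\}\ne\{z^*\}$. If no variable feeding a gate $g$ is wrong, then $n_g(S)=[g^*\in S]$, so (6) also holds for $g$. Whenever (6) holds, $\eta_z(S)$ is zero if $z$ is not wrong and at least $W(z)$ if it is.

Suppose $S\ne S^*$, and let $d$ be the least depth of a wrong variable. Formula (6) holds for all variables of depth at most $d$, so together they contribute at least $W_d$. The deeper variables contribute at least $-2M^2W_{d+1}$. Since $W_d=3M^2W_{d+1}$ and $W_{d+1}\ge V$,
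$$E(S)\ge V-1-VM+M^2W_{d+1}>0. \tag{7}$$
For $S=S^*$ every $\eta_z$ vanishes, so
$$E(S^*)=(\text{number of false output clauses})-1. \tag{8}$$

*Balance.* Let $S_{\mathrm{all}}$ be the set of all literals. Then $E(S_{\mathrm{all}})$ is the total availability minus the total requirement of kinds 1–3, and does not depend on $\theta$. It is positive by (7), and at most $4MW_0$ by (5). We take it as the requirement of the balancing terminal.

*Feasibility.* By the supply–demand theorem [24], a balanced problem has an integral solution on a link set exactly when every set of origins has enough availability for the terminals reachable only from that set. For a set without $o$ there are no such terminals. For the set of all origins the condition holds with equality. The remaining conditions are $E(S)\ge0$ for $S\ne S_{\mathrm{all}}$. By (7) and (8), they hold exactly when some output clause is false. This proves the equivalence.

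There are between $2pK$ and $2MpK$ selectors, at most $M^2$ gate terminals and at most $VM$ output terminals. Every requirement is at most $4MW_0$. The stated size and time bounds follow. ∎

**Theorem 4.** *Fix $p\ge3$, a rational $\beta\in[0,1]$ and $\varepsilon\in(0,1)$. Under Hypothesis 1, no bounded-error algorithm computes $\mathrm{OPT}_{\mathrm{NI}}$ in time $O(N^{p-1+\beta-\varepsilon})$ on all instances with $\max_jb_j\le N^\beta$.*

*Proof.* Let $\Phi$ be a CNF formula with $\nu$ variables. We may assume that no clause contains a variable twice. Put
$$u=\Big\lceil\frac{\nu}{p-1+\beta}\Big\rceil,\qquad H=2^u,\qquad V=2^{\lfloor\beta u\rfloor}.$$
Since $\nu$ is an integer, $(p-1)u+\lfloor\beta u\rfloor\ge\nu$. After adding unused variables, we can split the variables into $p-1$ groups of size $u$ and a last group of size $\lfloor\beta u\rfloor$.

The first $p-1$ groups are the inputs of a selection circuit, and their lists contain all assignments. For each clause $c$ of $\Phi$, let the gate $g_c$ be the OR of its literals from these groups. For each of the $V$ assignments $\sigma$ of the last group, take the output clause
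$$\bigvee\{\bar g_c:\ \sigma\text{ satisfies no literal of }c\}.$$
This clause is false exactly when $\sigma$ and the selected assignments together satisfy $\Phi$. So the circuit is solvable exactly when $\Phi$ is satisfiable. It has $D=1$ and $M=O(|\Phi|)$.

Apply Lemma 6. Every requirement is at most $36M^5V$. Split each terminal into at most $36M^5$ copies of requirement at most $V$, with the same times and phases. This does not change the attainable vectors of phase times. The resulting instance satisfies
$$H\le N\le H|\Phi|^{O(1)},\qquad \max_jb_j\le V\le N^\beta.$$
The supposed algorithm would therefore decide $\Phi$ in time
$$H^{p-1+\beta-\varepsilon}|\Phi|^{O(1)}\le2^{(1-\varepsilon/p)\nu}|\Phi|^{O(1)},$$
including the construction. This contradicts Hypothesis 1. ∎

**Corollary 1.** *Under Hypothesis 1, the infimum of the exponents $\alpha$ for which the problem has an $O(N^\alpha)$ bounded-error algorithm is:*

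- *$p-1$, for $p\ge4$ and bounded $U$;*
- *between $2$ and $9/4$, for $p=3$ and bounded $U$;*
- *$p$, for $p\ge3$ and requirements at most $N$.*

*Proof.* The lower bounds are Theorem 4 with $\beta=0$ and $\beta=1$. The first two upper bounds follow from Theorem 2 and (1). The last follows from the $O(N^{p-1}\log N)$ probes of [1], each evaluated in $N^{1+o(1)}$ time by [8]. ∎

### 4.5. Dependence on the number of phases

The class W[P] consists of the parameterized problems decidable in time $f(p)|\mathcal I|^{O(1)}$ with $g(p)\log|\mathcal I|$ nondeterministic bits, where $\mathcal I$ is the instance and $f,g$ are computable. A complete problem is to decide whether a Boolean circuit accepts an input with exactly $\kappa$ ones, with parameter $\kappa$ [25].

**Theorem 5.** *For data encoded in binary, deciding whether $\mathrm{OPT}_{\mathrm{NI}}\le K$ is W[P]-complete with parameter $p$.*

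*Proof.* For membership, guess a link $w_k\in P_k$ in each phase, as in [1, 10], and check that $\sum_kt_{w_k}\le K$. Reserve one unit on each guessed link. Then check by a maximum flow that the solution can be completed on $L[(t_{w_1},\dots,t_{w_p})]$.

For hardness, take a Boolean circuit with inputs $x_1,\dots,x_H$ and parameter $\kappa$. We may assume $\kappa\ge2$, and we put $p=\kappa+1$. Give group $k$ the inputs $y_{k,1},\dots,y_{k,H}$, with the $H$ unit vectors as its list. A circuit of polynomial size checks that the selected positions are distinct and that the given circuit accepts $x_i=\bigvee_ky_{k,i}$. By De Morgan's laws it can be written with OR gates on literals. Take the negation of its result as the only output clause.

This selection circuit is solvable exactly when the given circuit accepts an input with $\kappa$ ones. Lemma 6 converts it in polynomial time, since $V=1$ and all the numbers have polynomially many bits. ∎

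## 5. Numerical illustration

We apply Lemma 1 to two instances from [1], both with $a=b=(1,2)$. The full determinant has order three. Write it as $g+h$, where $g$ collects the two terms using the links $(1,1),(2,2)$ and $h$ collects the four terms using $(1,2),(2,1),(2,2)$. All links are allowed.

First let $P_1=\{(2,2)\}$, $P_2=\{(1,2),(2,1)\}$ and $P_3=\{(1,1)\}$. The non-zero determinants are $f_\emptyset=g+h$, $f_{\{2\}}=g$ and $f_{\{3\}}=h$. Hence $\Delta=(g+h)-g-h=0$, and there is no non-idle solution. Proposition 3 of [1] shows that bounds on the phase flows fail to detect this.

Next let $P_1=\{(1,2)\}$, $P_2=\{(1,1),(2,2)\}$ and $P_3=\{(2,1)\}$. Now $f_{\{1\}}=f_{\{3\}}=f_{\{1,3\}}=g$, and $f_J=0$ whenever $2\in J$. Hence $\Delta=(g+h)-2g+g=h$. The surviving terms all represent the unique non-idle solution $x_{12}=x_{21}=x_{22}=1$.

## 6. Discussion

### 6.1. Relation to earlier techniques

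The determinant test for bipartite matchings is due to Edmonds [11], and its random evaluation to Lovász [12]. Inclusion–exclusion over determinants was used by Björklund [13] and Wahlström [14]. Wahlström also shrinks a determinant with few variable entries by elimination, and Lemma 3 is a version of that idea. Recursion on the part of a matrix that can still change is central to Harvey's matching algorithm [15].

Sankowski and Mucha [16] process matrix updates known in advance in $O(n^{\omega-1})$ time each. On square instances with unit margins, visiting the thresholds as one sequence at that rate would cost $O(n^{2p-3+\omega})$. Algorithm 1 saves a further factor $n$ for $p=3$ and a factor $n^{\omega-1}$ for $p\ge4$. The gain comes from the geometry of the thresholds: in a box of side $s$, on the order of $s^{p-1}$ boundary points can share the same $O(s)$ variable links.

In the lower bound, listing the assignments of groups of variables follows Williams [26]. Simulating a circuit by geometrically decreasing capacities goes back to Goldschlager, Shaw and Staples [27]. Lemma 6 adds two features: $p$ thresholds make $p-1$ choices, and the output terminals search through one more list, whose length is governed by the requirements.

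### 6.2. Limitations and extensions

The algorithm of [1] is deterministic, whereas ours are Monte Carlo. A returned solution is always feasible and non-idle, but optimality and reports of infeasibility are correct only with high probability. The bound of Theorem 2 depends on $U$. Theorem 3 does not, but it gives a polynomial gain over [1] combined with [7] only when many times coincide. The comparisons are asymptotic, and no implementation has been tested.

The instances of Theorem 4 have few origins and many terminals. They determine exponents in terms of $N$ and leave room for better bounds on square instances. Two other gaps remain. For bounded $U$, the three-phase exponent lies between $2$ and $9/4$. For $p\ge4$ and $U\le N$, the necessary overhead over $N^{p-1}$ lies, up to subpolynomial factors, between $U$ and $\min\{U^\omega,N\}$.

## 7. Conclusions

Non-idleness can be enforced without enumerating witnesses, and nearby thresholds can share almost all the work of testing feasibility. For bounded requirements, this lowers the three-phase bound on square instances from $O(n^7\log n)$ to $O(n^{4.26})$. It gives time $O((mn)^{p-1})$ for every fixed $p\ge4$. The latter bound is optimal for listing the non-dominated vectors, and under Hypothesis 1 its exponent is optimal for finding a single optimum. Under the same hypothesis, requirements as large as $mn$ raise the exponent to exactly $p$.

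## References

[1] S. Kamalahasan, R. Paladugu, A. Khurana, Three-phase time minimization transportation problem with non-idle phases: a polynomial two-witness algorithm, arXiv preprint, November 2026.

[2] P. L. Hammer, Time-minimizing transportation problems, Naval Res. Logist. Quart. 16 (1969).

[3] R. S. Garfinkel, M. R. Rao, The bottleneck transportation problem, Naval Res. Logist. Quart. 18 (1971).

[4] Sonia, M. C. Puri, Two level hierarchical time minimizing transportation problem, TOP 12 (2004).

[5] E. Jain, K. Dahiya, V. Verma, Three-phase time minimization transportation problem, Eng. Optim. 53 (2021).

[6] M. B. Richey, A. P. Punnen, Minimum perfect bipartite matchings and spanning trees under categorization, Discrete Appl. Math. 39 (1992).

[7] D. Dadush, J. B. Orlin, A. Sidford, L. A. Végh, From incremental transitive cover to strongly polynomial maximum flow, arXiv:2510.20368.

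[8] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, Maximum flow and minimum-cost flow in almost-linear time, FOCS 2022.

[9] A. Wice, Maximum flow and minimum-cost flow in near-linear time, arXiv:2612.21496.

[10] J. Friemel, T. Hoitz, P. Keldenich, A. Schmidt, Matching with multiple bottlenecks: parameterized complexity and approximation, arXiv:2610.06111.

[11] J. Edmonds, Systems of distinct representatives and linear algebra, J. Res. Nat. Bur. Standards 71B (1967).

[12] L. Lovász, On determinants, matchings, and random algorithms, FCT 1979.

[13] A. Björklund, Exact covers via determinants, STACS 2010.

[14] M. Wahlström, Abusing the Tutte matrix: an algebraic instance compression for the K-set-cycle problem, STACS 2013.

[15] N. J. A. Harvey, Algebraic algorithms for matching and matroid problems, SIAM J. Comput. 39 (2009).

[16] P. Sankowski, M. Mucha, Fast dynamic transitive closure with lookahead, Algorithmica 56 (2010).

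[17] D. Coppersmith, S. Winograd, Matrix multiplication via arithmetic progressions, J. Symbolic Comput. 9 (1990).

[18] OpenAI, An upper bound of 9/4 for the matrix multiplication exponent, preprint, October 2026, github.com/openai/math.

[19] R. Pass, Matrix multiplication from polynomial packings: a constructive and elementary proof of $\omega\le9/4$, arXiv:2610.28627.

[20] O. H. Ibarra, S. Moran, R. Hui, A generalization of the fast LUP matrix decomposition algorithm and applications, J. Algorithms 3 (1982).

[21] J. T. Schwartz, Fast probabilistic algorithms for verification of polynomial identities, J. ACM 27 (1980).

[22] D. D. Sleator, R. E. Tarjan, A data structure for dynamic trees, J. Comput. System Sci. 26 (1983).

[23] M. Kundu, F. Panolan, S. Saurabh, J. Xue, M. Zehavi, After ETH: foundations of subexponential parameterized algorithms, arXiv:2612.03668.

[24] D. Gale, A theorem on flows in networks, Pacific J. Math. 7 (1957).

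[25] J. Flum, M. Grohe, Parameterized Complexity Theory, Springer, 2006.

[26] R. Williams, A new algorithm for optimal 2-constraint satisfaction and its implications, Theoret. Comput. Sci. 348 (2005).

[27] L. M. Goldschlager, R. A. Shaw, J. Staples, The maximum flow problem is log space complete for P, Theoret. Comput. Sci. 21 (1982).
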